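\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic,enumerate}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Mix}{\mathrm{Mix}}
\newcommand{\eps}{\varepsilon}

\title{The Price of Strong Adaptivity in Control of Time-Varying Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far adaptive regret guarantees for time-varying linear systems can be strengthened. Suppose that for every $m$, some controller has regret $\tilde O(m^\beta)$ on all intervals of length at most $m$. Can one controller attain this rate at all lengths at once? For $\beta\ge 1/2$, known meta-algorithms do so. We show that the answer is no for every $0<\beta<1/2$, even with full information, convex costs, and a benchmark of two linear state feedback policies.

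We also determine the best exponent that can be guaranteed. For arbitrary policy classes it is $1/2$, however small $\beta$ is. For finite classes, with logarithmic dependence on their size, it is the root $\gamma\in(\beta,1/2)$ of $\gamma=\beta\,(1+(1-2\gamma)^2)$, and we give a meta-algorithm that attains it. Finally, we show that the $\sqrt{\opt}$ term in the reduction of Gradu, Hazan and Minasyan is necessary for every meta-algorithm that is told nothing about the benchmark.
\end{abstract}

\section{Introduction}

A controller for a changing system is judged on many time scales. It should recover from a gust of wind within seconds, and it should also use fuel well over a whole flight. Tuning for one of these scales is routine. This paper is about the cost of serving all of them with {\bf a single controller}. We first recall what is known for time-varying dynamics, and then describe the two notions of adaptivity that we separate.

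\subsection{Online control of time-varying systems}

In nonstochastic control of a linear time-varying (LTV) system, the state follows
\begin{equation}\label{eq:system}
x_{t+1}=A_tx_t+B_tu_t+w_t,
\end{equation}
and the controller pays a convex cost $c_t(x_t,u_t)$. An adversary picks the matrices, disturbances and costs. On an interval $I$, the controller is compared with the best policy for that interval in a class $\Pi$:
\[
\Reg_I=\sum_{t\in I}c_t(x_t,u_t)-\opt_I,\qquad \opt_I=\inf_{\pi\in\Pi}\sum_{t\in I}c_t(x_t^\pi,u_t^\pi).
\]
Adaptive regret is the maximum of $\Reg_I$ over intervals $I\subseteq[T]$.

Gradu, Hazan and Minasyan \cite{GHM} brought this metric to control. Their meta-algorithm MARC works for an arbitrary class $\Pi$. It takes a base controller with regret $R$ and total movement (action shift) $S$, and has adaptive regret $\tilde O(R+S\sqrt{\opt})$, where $\opt=\opt_{[T]}$. They argued that the square root is forced by memory, even for strongly convex losses. Li and Zhang \cite{LZ} recently found a gap in that argument, and obtained logarithmic adaptive regret for strongly convex losses with switching costs. This reopens a basic question: {\bf when a control problem admits a rate faster than the square root, how much of that rate survives adaptivity?}

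\subsection{Weak and strong adaptivity}

A bound of $T^\beta$ on adaptive regret says nothing about intervals shorter than $T^\beta$. A \emph{strongly} adaptive bound \cite{DGS} depends on the length of the interval, with only logarithmic dependence on $T$. Extending MARC to this metric is the first direction proposed in the conclusion of \cite{GHM}.

The two notions differ in the order of two quantifiers. Suppose an algorithm has adaptive regret $O(m^\beta)$ over any $m$ consecutive rounds. Restarting it every $m$ rounds serves all intervals of length at most $m$, so each length has a good controller. Strong adaptivity asks for one controller that is good at each length. Aggregation provides one at an additive price of $\tilde O(\sqrt{|I|})$ \cite{DGS,DM}. This price is harmless if $\beta\ge1/2$. If $\beta=0$, the two notions coincide. We settle the range in between.

\subsection{Contributions}

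For $\beta\in(0,1/2)$, let $\gamma=\gamma(\beta)$ be the unique solution in $(\beta,1/2)$ of
\begin{equation}\label{eq:gamma}
\gamma=\beta\left(1+(1-2\gamma)^2\right),\qquad\text{that is,}\qquad
\gamma=\frac{1+4\beta-\sqrt{1+8\beta-16\beta^2}}{8\beta}.
\end{equation}
For example, $\gamma(1/5)=1/4$ and $\gamma(1/3)=(7-\sqrt{17})/8$. As $\beta\to0$, the ratio $\gamma/\beta$ tends to $2$.

\begin{theorem}[Informal]
Suppose each length $m$ can be served separately with regret $\tilde O(m^\beta)$. In the worst case over such problems, the best regret attainable on all intervals at once is
\[
\tilde\Theta\big(|I|^{\gamma(\beta)}\big)\ \text{ if }\log|\Pi|\text{ is polylogarithmic in }T,
\qquad \tilde\Theta\big(\sqrt{|I|}\big)\ \text{ if }\Pi\text{ is unrestricted}.
\]
\end{theorem}

\paragraph{Lower bounds.} Both lower bounds come from one stable system with two state coordinates (Theorem \ref{thm:lower}). The first benchmark consists of two feedback gains. The second may switch between these gains at scheduled times. The bounds hold for randomized controllers that know $\Pi$ and have unlimited computation. In particular, no strongly adaptive version of MARC can preserve a fast polynomial rate of its base controller.

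\paragraph{A matching meta-algorithm.} For finite classes we give a deterministic controller with exponent $\gamma(\beta)$ (Theorem \ref{thm:upper}). It improves on the square-root price of aggregation without any curvature assumption on the costs.

\paragraph{Optimality of MARC.} A separate example shows that MARC's original guarantee has the right exponent among meta-algorithms that receive no information about $\Pi$ (Theorem \ref{thm:blackbox}). Memory plays no part in this example.

\paragraph{Paper Organization.} Section \ref{sec:setting} fixes the model. Sections \ref{sec:lower} and \ref{sec:upper} present the hard system and the meta-algorithm, and Section \ref{sec:blackbox} returns to MARC. The appendices contain complete proofs.

\subsection{Related work}

\paragraph{Adaptive regret in online learning.} Adaptive regret is due to Hazan and Seshadhri \cite{HS}, and its strong form to Daniely, Gonen and Shalev-Shwartz \cite{DGS}. For $N$ experts with switching cost $D$, Daniely and Mansour \cite{DM} obtain regret $O(\sqrt{(D+1)|I|\log(NT)})$ on every interval. They also show that the logarithm of $T$ is needed. Square-root bounds for losses with memory appear in \cite{ZCP,JEQZ}. Polynomial obstacles to strong adaptivity are known under bandit feedback \cite{DGS} and for estimation with costly queries \cite{MGSH}. These rest on the cost of exploration, and we know of no earlier polynomial separation under full information.

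\paragraph{Fast rates in online control.} Baby and Wang \cite{BW} obtain logarithmic regret on every interval for time-invariant linear quadratic control. Li and Zhang \cite{LZ} do the same for strongly convex losses with switching costs. Xu \cite{Xu} competes with $N$ arbitrary policies by averaging their simulated trajectories. The resulting static regret is $O(\sqrt{T\log N})$, or $O(\log N)$ under strong convexity. We also average simulated trajectories. Unlike these works, we assume only that a fast rate is attainable, for whatever reason.

\paragraph{Techniques we borrow.} The conflict between avoiding short-term losses and collecting a long-term gain was studied by Even-Dar et al.\ \cite{EKMW} and by Kapralov and Panigrahy \cite{KP}. Our examples create this conflict inside a problem that is easy at each single scale. The subroutine in our upper bound is the Prod update on excess losses \cite{CMS,GSE} with fixed share \cite{HW}. Favoring one expert follows \cite{EKMW,SNL}, and nesting scales follows \cite{KP,DM}. Charging movement to nonnegative losses follows \cite{BB,GVW}, as MARC does. The floors in Lemma \ref{lem:floor} come from the work function of \cite{BLS}.

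\section{Problem Setting and Preliminaries}\label{sec:setting}

\paragraph{Notation.} We write $z_+=\max(z,0)$, and $\TV$ for total variation distance. For a sequence $X$ and an interval $I$, let $X(I)=\sum_{t\in I}X_t$. Logarithms are natural unless marked. Constants in $O,\Omega,\Theta$ may depend on $\beta$ and on nothing else. A tilde also hides powers of $\log T$.

\subsection{Online LTV Control}

In round $t$ the controller picks $u_t$ from a convex set $\mathcal U_t$, pays $c_t(x_t,u_t)$, and then observes $(A_t,B_t,w_t,c_t)$. An \emph{instance} is a sequence of $T$ such tuples. The initial state is fixed, and $\mathcal U_t$ may depend on the earlier tuples only. A \emph{problem} consists of a horizon $T$, a set of instances, and a class $\Pi$ of deterministic causal policies. Each policy is evaluated on its own trajectory from round $1$, which the controller can simulate. As in \cite{GHM}, we assume the following.

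\begin{assumption}\label{a:cost}
Each $c_t$ is convex, and takes values in $[0,1]$ on all admissible trajectories.
\end{assumption}

\begin{assumption}\label{a:memory}
If two admissible control sequences agree in rounds $\max(1,t-H),\dots,t$, then their costs in round $t$ differ by at most $1/T$.
\end{assumption}

Assumption \ref{a:memory} follows from $(H,1/(2T))$-bounded memory in the sense of \cite{GHM}. It holds with $H=O(\log T)$ for sequentially stable systems with bounded controls and Lipschitz costs, when the system constants are fixed.

\subsection{Adaptivity at a Single Scale}

\begin{definition}\label{def:adaptive}
A problem is $(G,\beta)$-\emph{adaptive} if for every $m\in[T]$ there is a deterministic controller $\C_m$ with $\Reg_I(\C_m)\le Gm^\beta$ for every instance and every interval $I$ of length at most $m$.
\end{definition}

Apply the algorithm of \cite{DM} to $\C_1,\C_2,\C_4,\dots,\C_T$ with switching cost $H$. By Lemma \ref{lem:implement}, this gives
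\begin{equation}\label{eq:baseline}
\Reg_I=O\Big(G|I|^\beta+\sqrt{(H+1)|I|\log (2T)}+H\Big)\quad\text{for all }I,
\end{equation}
for any class $\Pi$. This is the baseline for our results.

\section{Limits of Strongly Adaptive Control}\label{sec:lower}

Fix $\beta\in(0,1/2)$ and an integer $b\ge4$. Let $n=\lceil b^{1/\beta}\rceil\ge b^2$ and $\sigma=b/(2\sqrt n)$. Divide time into \emph{periods} of $n$ rounds.

\paragraph{The system.} The control is $u=(f,z,h)\in[-1,1]^2\times[0,1]$, and $x_1=(0,1)$. In each round the adversary picks any $y_t\in\{-1,0,1\}$ and $\xi_t\in\{-1,1\}$. Put $\delta_t=b^{-2}$ if $y_t\neq0$, and $\delta_t=1/n$ otherwise. The dynamics are
\[
A_t=0,\qquad B_t=\begin{pmatrix}1-\delta_t&0&0\\0&0&0\end{pmatrix},\qquad w_t=\begin{pmatrix}\delta_ty_t\\1\end{pmatrix}.
\]
The cost is $c_t(x,u)=(2-g_t(u))/6$, where the \emph{reward} is
\[
g_t(u)=y_th+\sigma\xi_tz-\varphi(f),\qquad \varphi(f)=(4/b-f)_+.
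\]
Thus $h$ is a stake on $y_t$, the coordinate $z$ is a small bet on $\xi_t$, and $\varphi(f)$ is a fee. Assumptions \ref{a:cost} and \ref{a:memory} hold with $H=0$.

\paragraph{The policies.} Let $K_\pm$ be the linear maps $(x^{(1)},x^{(2)})\mapsto(x^{(1)},\pm x^{(2)},0)$. The class $\Pi_{\rm two}$ consists of the two policies $u_t=K_\pm x_t$. The class $\Pi_{\rm sch}\supseteq\Pi_{\rm two}$ consists of all schedules that assign one of these gains to each period. In both classes the closed-loop matrices have norm at most $1-1/n$. Every policy plays $(q_t,\pm1,0)$, where
\begin{equation}\label{eq:filter}
q_1=0,\qquad q_{t+1}=(1-\delta_t)q_t+\delta_ty_t\in[-1,1].
\end{equation}

\begin{theorem}\label{thm:lower}
Fix $\beta\in(0,1/2)$, and let $(\Pi,\alpha)$ be either $(\Pi_{\rm two},\gamma(\beta))$ or $(\Pi_{\rm sch},1/2)$. For every sufficiently large $T$ there is a choice of $b$ such that:
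\begin{enumerate}[(i)]
\item the problem is $(\log T,\beta)$-adaptive;
\item for every randomized controller there are a fixed instance and a fixed interval $I$, with $|I|\ge T^{\beta/2}$, on which
\[
\E[\Reg_I]=\Omega\big(|I|^{\alpha}/\log^4T\big).
\]
\end{enumerate}
\end{theorem}

The interval is polynomially long, so no bound $|I|^{\alpha'}T^{o(1)}$ with $\alpha'<\alpha$ is possible. For $\Pi_{\rm sch}$ this matches \eqref{eq:baseline}.

\begin{remark}
From any starting round, follow $\C_1,\C_2,\C_4,\dots$ for $1,2,4,\dots$ rounds. This is a base controller with regret $O(m^\beta\log T)$ over its first $m$ rounds, for all $m$. Since $\opt_I\le|I|$, no meta-algorithm can guarantee $\tilde O(\text{base regret on }I+\opt_I^{\alpha'})$ on all intervals, for all classes, with $\alpha'<1/2$.
\end{remark}

\begin{remark}
The cost need not vary. Add a state coordinate that stores $y_th_t+\sigma\xi_tz_t$, and credit it one round later. Both signs then move into $B_t$, the cost is one fixed convex function, $H=1$, and every regret changes by $O(1)$.
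\end{remark}

\begin{proof}[Proof Sketch]
Learning the better gain costs $\sigma\sqrt m$ over $m$ rounds. This is $O(m^\beta)$ up to one period, but not beyond. On longer intervals a controller needs an income to pay for learning. The filter \eqref{eq:filter} supplies one: either $q_t$ is small and the policies pay a fee, or the $y_t$ have been positive on average and a stake on them is profitable. A suitable stake earns $b$ per period relative to the policies, with temporary losses of $\tilde O(b)$.

The adversary puts all the income of a period into a noisy burst of $b^2$ rounds. A controller with strongly adaptive exponent $\alpha$ may lose only $\tilde O(b^{2\alpha})$ there, and so it can also earn only that much. Over $M$ periods, up to logarithms, it therefore needs
\[
b\sqrt M\ \le\ Mb^{2\alpha}+(Mb^{1/\beta})^{\alpha}.
\]
The three terms balance when $\alpha$ solves \eqref{eq:gamma}. Against $\Pi_{\rm sch}$ the left side becomes $bM$, which forces $\alpha\ge1/2$. The full proof is in Appendix \ref{app:lower}.
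\end{proof}

\section{A Matching Meta-Algorithm}\label{sec:upper}

Consider a $(G,\beta)$-adaptive problem with $|\Pi|=N$. The meta-algorithm simulates the policies and $O(\log T)$ of the controllers $\C_m$. We call these the \emph{primitives}. Let $\ell_t$ be the vector of their costs in round $t$, divided by $U=G+H+1$.

\paragraph{Mixtures and floors.} A \emph{mixture} $X$ is a sequence of distributions $p_t$ over primitives, together with \emph{charges}
\begin{equation}\label{eq:charge}
X_t\ge\langle p_t,\ell_t\rangle+\TV(p_t,p_{t+1}).
\end{equation}
Both $X_t$ and $p_{t+1}$ must be known at the end of round $t$. A primitive is a mixture whose charge is its normalized cost, so $\pi(I)$ denotes the normalized cost of $\pi$ on $I$. For two sequences we write
\[
X\succeq_a\lambda\quad\text{if}\quad X(I)\ge\lambda(I)-a\ \text{ for every interval }I,
\]
and call $\lambda$ a \emph{floor} for $X$. Algorithm \ref{alg:mix} combines mixtures that share a floor. It has a first-order guarantee in which cost is measured from the floor instead of from zero. It also never falls far behind its default input.

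\begin{algorithm}[ht]
\caption{$\Mix(X^0;\,X^1,\dots,X^k;\,\lambda,a,\theta)$}\label{alg:mix}
\begin{algorithmic}[1]
\STATE \textbf{Input:} default $X^0$, alternatives $X^1,\dots,X^k$, floor $\lambda$, parameters $a\ge1$, $\theta\in(0,1]$
\STATE \textbf{Setup:} $\eta=\theta/(100a)$, $\zeta=\theta/(100T)$; $\omega_1^i=1/(k+1)$ and $v_1^i=a$ for $0\le i\le k$
\FOR{$t=1,\dots,T$}
\STATE output $p_t=\sum_i\omega_t^ip_t^i$, then observe $\lambda_t$ and the charges $X_t^i$
\STATE set $m_t^i=(v_t^i+X_t^i-\lambda_t-a)_+$ and $v_{t+1}^i=v_t^i+X_t^i-\lambda_t-m_t^i$
\STATE set $\tilde m_t^0=m_t^0$, and $\tilde m_t^i=(1+\theta/2)m_t^i$ for $i\ge1$
\STATE set $e_t^i=\langle\omega_t,\tilde m_t\rangle-\tilde m_t^i$ and $\omega_{t+1}^i=(1-\zeta)\,\omega_t^i(1+\eta e_t^i)+\zeta/(k+1)$
\STATE report the charge $Y_t=\sum_i\omega_t^iX_t^i+\TV(\omega_t,\omega_{t+1})$
\ENDFOR
\end{algorithmic}
\end{algorithm}

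\paragraph{The controller.} Let $\gamma=\gamma(\beta)$ and $J=\lceil\log_2T\rceil$. For $0\le j\le J$ put
\[
a_j=2^j,\qquad n_j=\lfloor a_j^{1/\beta}\rfloor,\qquad d_j=\frac{a_j}{n_j}\le1,\qquad
\theta_j=\frac{a_j^{2\gamma-1}}{\sum_{l=0}^Ja_l^{2\gamma-1}}.
\]
Let $Q^j=\C_{\min(n_j,T)}$ and $\mu_t^j=Q_t^j-d_j$. Define $\lambda^j$ by $o_1^\pi=0$ and
\begin{equation}\label{eq:floor}
\lambda_t^j=\min_{\pi\in\Pi}(o_t^\pi+\pi_t),\qquad o_{t+1}^\pi=\min\{a_j,\ o_t^\pi+\pi_t-\lambda_t^j\},
\end{equation}
with separate offsets $o_t^\pi$ for each $j$. The controller maintains three families of mixtures.
\begin{enumerate}
\item \emph{Learning among the policies.} Let $P^{J+1}$ be any policy. For $j=J,\dots,0$, let $P^j=\Mix(P^{j+1};\Pi;\lambda^j,3a_j,\theta_j)$.
\item \emph{Collecting the income.} Let $V^j=\Mix(P^j;Q^j;\mu^j,4a_j,1)$.
\item \emph{Protecting short intervals.} Starting from $V^j$, apply $X\mapsto\Mix(X;\Pi;0,1,2^{-i})$ for $i=j,j-1,\dots,0$. Call the result $S^j$.
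\end{enumerate}
It plays the average of the primitives' controls under the mixture $\sum_j\theta_jS^j$. Apart from the simulations, this takes $O(N\log^2T)$ arithmetic operations per round.

\begin{theorem}\label{thm:upper}
Let $\beta\in(0,1/2)$. Consider a $(G,\beta)$-adaptive problem with $|\Pi|=N$ that satisfies Assumptions \ref{a:cost} and \ref{a:memory}. For every instance and every interval $I$, the controller above has
\[
\Reg_I=O\Big((G+H+1)\,|I|^{\gamma(\beta)}\log(2NT)\Big).
\]
\end{theorem}

\begin{remark}
The controller is deterministic, so the bound holds against adaptive adversaries. It extends by covering to classes with a bounded $d$-dimensional parameter, provided the simulated costs are $\mathrm{poly}(T)$-Lipschitz in it. In that case $\log N$ is of order $d\log T$.
\end{remark}

\begin{proof}[Proof Sketch]
Let $\Delta$ be the cost of the comparator above the floor $\lambda^j$. The regret of $P^j$ is at most $\theta_j\Delta+\tilde O(a_j/\theta_j)$, and all $S^l$ with $l<j$ inherit this bound. The mixture $S^j$ costs little more than the floor, so it gains about $\Delta$ on the comparator. Its weight is $\theta_j$, and the two terms in $\Delta$ cancel. Each $S^l$ with $l>j$ can lose $\tilde O(\min(a_l,\sqrt{|I|})+d_l|I|)$, which its small weight makes affordable. The full proof is in Appendix \ref{app:upper}.
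\end{proof}

\section{An Additional Result for Black-Box Reductions}\label{sec:blackbox}

We now return to adaptive regret in its original form. Say that a base controller has regret $R$ against $\Pi$ if a copy started at any round $r$ has $\Reg_{[r,s]}\le R$ for all $s$ and all instances. Call a meta-algorithm \emph{uninformed} if it depends only on $T$, the base controller and the observed data. It may inspect and query the base controller without limit, but it is told neither $\Pi$ nor $R$. MARC, with the online tuning of \cite[Appendix C.1]{GHM}, is uninformed.

\begin{theorem}\label{thm:blackbox}
Let $1\le\kappa\le T/200$. Suppose an uninformed meta-algorithm guarantees $\E[\Reg_I]\le\kappa R+F$ on all intervals, whenever its base controller has action shift at most $1$ and regret $R\ge0$ against $\Pi$. Then, even if all costs are linear and $H=0$,
\[
F\ge\tfrac1{160}\big\lfloor\sqrt{T/(200\kappa)}\big\rfloor.
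\]
\end{theorem}

Since $\opt\le T$, no uninformed meta-algorithm can replace the $\sqrt{\opt}$ in MARC's bound by a smaller power. The proof, in Appendix \ref{app:blackbox}, builds one base controller that is good for two classes whose adaptive requirements are incompatible.

\section{Conclusion}

Serving all time scales at once has a polynomial price in LTV control, and we have found its exponent for both finite and unrestricted benchmarks. Our hard system depends on $T$, and its benchmark policies have a polynomially small stability margin. We make no claim of a separation for benchmarks that forget quickly, or for strongly convex costs. The matching controller simulates every policy, which is expensive for parametric classes. It would be interesting to attain $\gamma(\beta)$ efficiently for such classes, and to find how the exponent rises to $1/2$ as $\log|\Pi|$ grows.

\appendix

\section{Lower Bounds for Strongly Adaptive Control}\label{app:lower}

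In this appendix regret is measured in reward, which is six times the regret in cost. We assume that $T$ is large and that $T^{\beta/3}\le b\le T$, as will hold for both of our choices of $b$.

\subsection{Each single scale is easy}

Define the stake
\[
h^\star(q)=\begin{cases}0,&q\le0,\\ bq/2,&0\le q\le2/b,\\ 2/(bq),&q\ge2/b.\end{cases}
\]
It takes values in $[0,1]$ and is $(b/2)$-Lipschitz. The next lemma shows that it guarantees an income.

\begin{lemma}\label{lem:income}
For every instance and interval $I$,
\[
\sum_{t\in I}\big(y_th^\star(q_t)+\varphi(q_t)\big)\ge b|I|/n-2b\log b.
\]
\end{lemma}

\begin{proof}
Let $\psi(q)=b^2\int_0^qh^\star$. On $[-1,1]$ we have $0\le\psi\le b+2b\log(b/2)\le2b\log b$. The derivative of $\psi$ is $(b^3/2)$-Lipschitz, and $q_{t+1}-q_t=\delta_t(y_t-q_t)$ has absolute value at most $2\delta_t$. Using $b^2\delta_ty_t=y_t$ and $b^3\delta_t^2\le b\delta_t$, we get
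\[
\psi(q_{t+1})-\psi(q_t)\le y_th^\star(q_t)-b^2\delta_tq_th^\star(q_t)+b\delta_t.
\]
Next, $b^2\delta_tq_th^\star(q_t)+\varphi(q_t)\ge2b\delta_t$. Indeed, both terms are nonnegative. If $q_t\ge2/b$, the first equals $2b\delta_t$. Otherwise the second is at least $2/b\ge2b\delta_t$. Hence
\[
y_th^\star(q_t)+\varphi(q_t)\ge\psi(q_{t+1})-\psi(q_t)+b\delta_t.
\]
Sum over $I$ and use $\delta_t\ge1/n$.
\end{proof}

\begin{lemma}\label{lem:easy}
The problem is $(\log T,\beta)$-adaptive for $\Pi_{\rm sch}$, and hence for $\Pi_{\rm two}$.
\end{lemma}

\begin{proof}
Fix $m$ and put $k=\min(m,n)$. The controller $\C_m$ plays $f_t=1$, so it pays no fee. It chooses $z_t$ by gradient ascent: $z_1=0$, and $z_{t+1}$ is the projection of $z_t+\eta\xi_t$ onto $[-1,1]$, with $\eta=2/\sqrt k$. For $z\in[-1,1]$,
\[
\xi_t(z-z_t)\le\frac{(z-z_t)^2-(z-z_{t+1})^2}{2\eta}+\frac\eta2.
\]
Over an interval of length at most $k$, this sums to at most $2/\eta+\eta k/2=2\sqrt k$.

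If $m\le n$, the controller plays $h_t=0$. An interval of length at most $m$ meets at most two periods. Its regret is therefore at most
\[
4\sigma\sqrt m=2b\sqrt{m/n}\le2b(m/n)^\beta\le2m^\beta.
\]

If $m>n$, the controller computes $q_t$ from \eqref{eq:filter} and plays $h_t=h^\star(q_t)$. An interval $I$ meets at most $|I|/n+2$ periods. In each of them the $z$ coordinate loses at most $2\sigma\sqrt n=b$. By Lemma \ref{lem:income}, the regret is at most $2b+2b\log b\le4m^\beta\log T$. Dividing by six gives the claim.
\end{proof}

\subsection{The hard distribution}

Put $\nu=\log T$ and $\eps=\nu/b$. Call the first $b^2$ rounds of each period its \emph{burst}. Under the distribution $\PP$, all signs are independent and the $\xi_t$ are uniform. In bursts, $y_t\in\{-1,1\}$ has mean $\eps$. Outside bursts, $y_t=0$.

Split each burst after the first into consecutive \emph{windows}, with lengths between $b^2/(4\nu^4)$ and $b^2/\nu^4$. There are at most $4\nu^4$ windows per burst. For a window $W$, let $\PP_W$ be the same as $\PP$, except that $y_t$ has mean $-\eps$ on $W$. We first check that the policies almost never pay the fee.

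\begin{lemma}\label{lem:fee}
Under $\PP$ and under each $\PP_W$, the expectation of $\sum_{t>n}\varphi(q_t)$ is at most $1$.
\end{lemma}

\begin{proof}
Fix $t>n$. The $\delta_i$ are deterministic under these distributions, and
\[
q_t=\sum_{i<t}\tau_iy_i,\qquad \tau_i=\delta_i\prod_{i<l<t}(1-\delta_l).
\]
We have $0\le\tau_i\le b^{-2}$ and $\sum_i\tau_i\le1$, so $\sum_i\tau_i^2\le b^{-2}$. The $n$ rounds before $t$ contain exactly $b^2$ burst rounds. For each of them,
\[
\tau_i\ge b^{-2}(1-b^{-2})^{b^2}(1-1/n)^n\ge b^{-2}/16.
\]
Thus $q_t$ has mean at least $\eps/16-2\eps/\nu^4\ge\eps/20$ under all the distributions considered. By Hoeffding's inequality, $q_t<4/b$ has probability at most $\exp(-(\nu/20-4)^2/2)\le T^{-2}$. The fee vanishes outside this event and never exceeds $2$. Now sum over $t$.
\end{proof}

\subsection{Short intervals limit the income}

Fix a randomized controller and either of the two classes. Let $\rho\ge0$ bound the controller's expected regret on every window, for every fixed instance.

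\begin{lemma}\label{lem:stake}
Under $\PP$, the controller's expected reward in each complete period after the first is at most $88\nu^4(\rho+1)$.
\end{lemma}

\begin{proof}
Fix a window $W$, and let $Z=\sum_{t\in W}h_t\in[0,T]$. The control $u_t$ is independent of $(y_t,\xi_t)$. Under $\PP_W$, the controller's expected reward on $W$ is therefore at most $-\eps\E_W[Z]$. The policy $K_+$ has expected reward at least $-1$, by Lemma \ref{lem:fee}. Hence
\[
\eps\E_W[Z]\le\rho+1.
\]

The likelihood ratio $d\PP/d\PP_W$ equals $\big(\frac{1+\eps}{1-\eps}\big)^{y(W)}$. Since $\eps\le1/3$, it is at most $e^3<21$ when $y(W)\le1/\eps$. Also $\eps^2|W|\le\nu^{-2}$, so $\E[y(W)]\le1/(2\eps)$. Hoeffding's inequality gives
\[
\PP\big(y(W)>1/\eps\big)\le e^{-\nu^2/8}\le1/T.
\]
Consequently $\eps\E[Z]\le21(\rho+1)+1\le22(\rho+1)$.

Under $\PP$, the expected reward on $W$ is at most $\eps\E[Z]$, and the expected reward outside bursts is at most zero. Sum over the windows of the period.
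\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

Part (i) is Lemma \ref{lem:easy}. For part (ii), let $M=\lfloor T/n\rfloor-1$, and let $I^*$ consist of periods $2,\dots,M+1$. Let $\rho^*$ be the controller's largest expected regret on $I^*$ over all instances. Take $\rho\ge0$ as small as possible.

A sum of $k$ uniform signs has second moment $k$ and fourth moment at most $3k^2$. By H\"older's inequality, its expected absolute value is at least $\sqrt{k/3}$. With Lemma \ref{lem:fee}, the best policy on $I^*$ thus has expected reward at least $\Gamma-1$ under $\PP$, where
\[
\Gamma=b\sqrt M/4\ \text{ for }\Pi_{\rm two},\qquad \Gamma=bM/4\ \text{ for }\Pi_{\rm sch}.
\]
Lemma \ref{lem:stake} now gives $\rho^*+88\nu^4M(\rho+1)+1\ge\Gamma$. Therefore
\begin{equation}\label{eq:dichotomy}
\rho^*\ge\frac\Gamma2\qquad\text{or}\qquad\rho+1\ge\frac{\Gamma}{178\,\nu^4M}.
\end{equation}

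For $\Pi_{\rm two}$, take $b=\lfloor T^{\gamma/(2-2\gamma)}\rfloor$. Equation \eqref{eq:gamma} gives $(2-2\gamma)/\gamma-1/\beta=2-4\gamma$, so $M=\Theta(b^{2-4\gamma})$. Hence $\Gamma=\Theta(b^{2-2\gamma})=\Theta(T^\gamma)$ and $\Gamma/M=\Theta(b^{2\gamma})$.

For $\Pi_{\rm sch}$, take $b=\lfloor T^{\beta/2}\rfloor$. Then $M=\Theta(\sqrt T)$, so $\Gamma=\Omega(\sqrt T)$ and $\Gamma/M=b/4$.

In both cases, \eqref{eq:dichotomy} says that $\rho^*=\Omega(T^\alpha)$ or $\rho=\Omega(b^{2\alpha}/\nu^4)$. In the first case use $I^*$, which has length between $T/2$ and $T$. In the second case use a window that attains $\rho$. Its length is at most $b^2$ and at least $b^2/(4\nu^4)\ge T^{\beta/2}$. \qed

\section{Analysis of the Meta-Algorithm}\label{app:upper}

\subsection{From mixtures to controls}

\begin{lemma}\label{lem:implement}
Let $u_t^i$ and $c_t^i$ be the simulated control and cost of primitive $i$. Playing $u_t=\sum_ip_t(i)u_t^i$ gives, on every interval $I$,
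\[
\sum_{t\in I}c_t(x_t,u_t)\le\sum_{t\in I}\Big(\sum_ip_t(i)c_t^i+H\,\TV(p_t,p_{t+1})\Big)+H+1.
\]
In particular, a mixture $X$ costs at most $U\cdot X(I)+H+1$.
\end{lemma}

\begin{proof}
Fix the instance. Couple indices $i_t\sim p_t$ so that $i_{t+1}\ne i_t$ has probability $\TV(p_t,p_{t+1})$. The random controls $u_t^{i_t}$ are admissible and have mean $u_t$. By linearity of \eqref{eq:system}, their states have mean $x_t$. By convexity it suffices to bound their expected cost.

Let $I=[r,s]$. If $t\ge r+H$ and $i_{t-H}=\dots=i_t$, the cost in round $t$ is at most $c_t^{i_t}+1/T$. The other rounds of $I$ number at most $H$, plus $H$ for each switch in $I$. Each of them costs at most $1$.
\end{proof}

\subsection{Floors}

The sequence $\lambda^j$ is a floor for all policies, and it is the highest one up to an additive $a_j$.

\begin{lemma}\label{lem:floor}
We have $\lambda_t^j\ge0$, and $\pi\succeq_{a_j}\lambda^j$ for all $\pi\in\Pi$. If a sequence $\mu$ satisfies $\pi\succeq_{a_j}\mu$ for all $\pi\in\Pi$, then $\lambda^j\succeq_{a_j}\mu$. In particular,
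\begin{equation}\label{eq:order}
\lambda^j\succeq_{a_j}\lambda^l\quad(l\le j),\qquad\qquad\lambda^j\succeq_{a_j}\mu^j.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:floor}, the offsets lie in $[0,a_j]$, and in every round one of them is zero. So $\lambda_t^j\ge0$. Summing $\pi_t-\lambda_t^j\ge o_{t+1}^\pi-o_t^\pi$ gives $\pi\succeq_{a_j}\lambda^j$.

We prove $\lambda^j([r,s])\ge\mu([r,s])-a_j$ by induction on the length, the empty interval being trivial. Choose $\pi$ with $o_{s+1}^\pi=0$. Let $t$ be the last round in $[r,s]$ with $o_t^\pi=a_j$, or $t=r$ if there is none. The cap in \eqref{eq:floor} is inactive for $\pi$ in rounds $t,\dots,s$. Therefore
\[
\lambda^j([t,s])=\pi([t,s])+o_t^\pi\ge\mu([t,s])-a_j+o_t^\pi.
\]
If $t=r$, we are done. Otherwise $o_t^\pi=a_j$, and we add the inductive bound for $[r,t-1]$.

The first relation in \eqref{eq:order} follows because $a_l\le a_j$. For the second, cut an interval $I$ into $\lceil|I|/n_j\rceil$ pieces of length at most $n_j$. On each piece, the normalized regret of $Q^j$ is at most $n_j^\beta\le a_j$. Thus $Q^j(I)\le\pi(I)+a_j+d_j|I|$, which says that $\pi\succeq_{a_j}\mu^j$.
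\end{proof}

\subsection{Combining mixtures above a floor}

\begin{lemma}\label{lem:mix}
In Algorithm \ref{alg:mix}, suppose that $\lambda_t\ge-1$, that $0\le X_t^i\le2$, and that $X^i\succeq_a\lambda$ for all $i$. Put $\Lambda=(a/\theta)\log(2kT/\theta)$. Then $Y$ is a mixture, $0\le Y_t\le\max_iX_t^i+\theta/10$, and:
\begin{enumerate}[(i)]
\item $Y(I)\le X^0(I)+O(\Lambda)$ for every $I$;
\item $Y(I)\le X^i(I)+\theta\,(X^i(I)-\lambda(I))+O(\Lambda)$ for every $I$ and $i\ge1$;
\item if $\lambda\succeq_a\mu$ and $X^i\succeq_{a'}\mu$ for all $i\ge0$, where $a'\ge0$, then $Y\succeq_{(1+\theta)a'}\mu$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Basic bounds.} We have $v_{t+1}^i=\min\{a,v_t^i+X_t^i-\lambda_t\}$. Unrolling this gives
\[
v_{t+1}^i=a+\min\Big\{0,\ \min_{r\le t}(X^i-\lambda)([r,t])\Big\}\in[0,a].
\]
Also $0\le m_t^i\le(X_t^i-\lambda_t)_+\le3$, so $\tilde m_t^i\le5$ and $|e_t^i|\le5$. Since $\langle\omega_t,e_t\rangle=0$, each $\omega_t$ is a distribution. The output satisfies \eqref{eq:charge} because
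\[
\TV(p_t,p_{t+1})\le\sum_i\omega_t^i\TV(p_t^i,p_{t+1}^i)+\TV(\omega_t,\omega_{t+1}).
\]
Since $e_t^i\ge-\tilde m_t^i$, we have
\begin{equation}\label{eq:decrease}
(\omega_t^i-\omega_{t+1}^i)_+\le\omega_t^i(\eta\tilde m_t^i+\zeta).
\end{equation}
Summing over $i$ gives $\TV(\omega_t,\omega_{t+1})\le\eta\langle\omega_t,\tilde m_t\rangle+\zeta\le\theta/10$. This proves the bound on $Y_t$.

\emph{Summation by parts.} Fix $I=[r,s]$. Let $E_t=\sum_{i\ge1}\omega_t^i\tilde m_t^i$, and write
\[
E=\sum_{t\in I}E_t,\quad M=\sum_{t\in I}\langle\omega_t,m_t\rangle,\quad\tilde M=\sum_{t\in I}\langle\omega_t,\tilde m_t\rangle,\quad D=\sum_{t\in I}\TV(\omega_t,\omega_{t+1}).
\]
From $X_t^i-\lambda_t=m_t^i+v_{t+1}^i-v_t^i$ we get $m^i(I)\le X^i(I)-\lambda(I)+a$, and
\[
Y(I)-\lambda(I)=M+D+\langle\omega_{s+1},v_{s+1}\rangle-\langle\omega_r,v_r\rangle+\sum_{t\in I}\langle\omega_t-\omega_{t+1},v_{t+1}\rangle.
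\]
Since all $v_t^i$ lie in $[0,a]$ and $a\ge1$,
\begin{equation}\label{eq:parts}
M-a(1+D)\ \le\ Y(I)-\lambda(I)\ \le\ M+a+2aD.
\end{equation}

\emph{Paying for movement.} By \eqref{eq:decrease}, the coordinates $i\ge1$ together decrease by at most $\eta E_t+\zeta$ in round $t$. Since $e_t^0=E_t-(1-\omega_t^0)m_t^0\le E_t$, coordinate $0$ increases by at most $\eta E_t+\zeta$. Its total decrease over $I$ exceeds its total increase by at most $1$. Hence $D\le2+2\eta E$. Moreover,
\[
\tilde M=M+\frac{\theta/2}{1+\theta/2}E\ge M+\frac{\theta E}{3}.
\]
Substituting into \eqref{eq:parts}, with $4a\eta=\theta/25$, gives
\begin{equation}\label{eq:master}
Y(I)-\lambda(I)\le\tilde M+5a-\theta E/4.
\end{equation}

\emph{Regret of the weights.} For every $i$,
\[
1\ge\omega_{s+1}^i\ge\frac{\zeta}{k+1}(1-\zeta)^T\prod_{t\in I}(1+\eta e_t^i).
\]
Use $(1-\zeta)^T\ge1/2$, and $\log(1+z)\ge z-z^2$ for $|z|\le1/2$. With $K=\eta^{-1}\log(2(k+1)/\zeta)=O(\Lambda)$, this yields
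\begin{equation}\label{eq:prod}
\tilde M-\tilde m^i(I)=e^i(I)\le K+5\eta\sum_{t\in I}|e_t^i|.
\end{equation}

\emph{Part (i).} As $e_t^0\le E_t$, we have $|e_t^0|\le2E_t-e_t^0$. So \eqref{eq:prod} gives $e^0(I)\le K+10\eta E\le K+\theta E/10$. By \eqref{eq:master},
\[
Y(I)-\lambda(I)\le m^0(I)+K+5a\le X^0(I)-\lambda(I)+K+6a.
\]

\emph{Part (ii).} As $e_t^i\ge-\tilde m_t^i$, we have $|e_t^i|\le2\tilde m_t^i+e_t^i$. So \eqref{eq:prod} gives $e^i(I)\le2K+20\eta\,\tilde m^i(I)$. Therefore
\[
\tilde M\le(1+\theta/5)(1+\theta/2)\,m^i(I)+2K\le(1+\theta)\big(X^i(I)-\lambda(I)+a\big)+2K.
\]
Now apply \eqref{eq:master}.

\emph{Part (iii).} We may assume $Y(I)<\mu(I)$. Then $Y(I)-\lambda(I)\le a$, and \eqref{eq:parts} gives $M\le a(2+D)$. By \eqref{eq:decrease},
\[
D\le\eta\tilde M+\zeta T\le2\eta M+\zeta T\le\frac{\theta(2+D)}{50}+\frac{\theta}{100},
\]
so $D\le\theta$. The left inequality of \eqref{eq:parts} used only that $X^i\succeq_a\lambda$, and not how the weights were chosen. Repeat its derivation with $(\mu,a')$ in place of $(\lambda,a)$, keeping the same weights. The new $M$ is nonnegative, so
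\[
Y(I)-\mu(I)\ge-a'(1+D)\ge-(1+\theta)a'.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

Let $L=\log(2NT)$. Since $\gamma<1/2$, we have $\theta_j=\Theta(a_j^{2\gamma-1})$. Every call of $\Mix$ has $\theta=\Omega(1/T)$, so its logarithmic factor is $O(L)$. Along any chain of nested calls, the values of $\theta$ sum to at most $1+1+2$. By Lemma \ref{lem:mix} and induction, all charges stay in $[0,2]$. All floors are at least $-1$. We check the remaining hypothesis of the lemma in each step. Throughout, fix an interval $I$ and a policy $\pi$.

\paragraph{Step 1.} Let $\chi_j=\prod_{i=j}^J(1+\theta_i)<3$, with $\chi_{J+1}=1$. We claim that
\[
P^j\succeq_{\chi_ja_l}\lambda^l\qquad\text{for all }l\le\min(j,J).
\]
For $j=J+1$ this is Lemma \ref{lem:floor}. Suppose it holds for $j+1$. The case $l=j$ shows that the call defining $P^j$ satisfies the hypothesis of Lemma \ref{lem:mix}. Part (iii) of that lemma, with $\mu=\lambda^l$, $a'=\chi_{j+1}a_l$ and \eqref{eq:order}, then gives the claim for $j$.

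The quantities $a_j/\theta_j=\Theta(a_j^{2-2\gamma})$ grow geometrically. For $l\le j$, apply part (i) at levels $l,\dots,j-1$ and part (ii) at level $j$. This gives
\begin{equation}\label{eq:P}
P^l(I)\le\pi(I)+\theta_j\big(\pi(I)-\lambda^j(I)\big)+O(La_j^{2-2\gamma}).
\end{equation}

\paragraph{Step 2.} By Step 1 and \eqref{eq:order}, $P^j\succeq_{4a_j}\mu^j$. Also $Q^j(I)-\mu^j(I)=d_j|I|\ge0$ on every interval. So Lemma \ref{lem:mix} applies to $V^j$. Together with \eqref{eq:order}, it gives
\[
V^j(I)\le\min\big\{P^j(I),\ \lambda^j(I)+2d_j|I|\big\}+O(La_j).
\]

\paragraph{Step 3.} Charges are nonnegative, so zero is a floor. Summing part (i) over the calls that define $S^j$ gives
\begin{equation}\label{eq:S}
S^j(I)\le\min\big\{P^j(I),\ \lambda^j(I)+2d_j|I|\big\}+O(La_j).
\end{equation}
For $i\le j$, use part (ii) for the call with $\theta=2^{-i}$, and part (i) for the later calls. This gives $S^j(I)\le\pi(I)+2^{-i}|I|+O(L2^i)$. If $\sqrt{|I|}\le a_j$, we can choose $i$ so that the excess is $O(L\sqrt{|I|})$. Otherwise we use \eqref{eq:S} and $\lambda^j(I)\le\pi(I)+a_j$. In both cases,
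\begin{equation}\label{eq:short}
S^j(I)-\pi(I)\le2d_j|I|+O\big(L\min\{a_j,\sqrt{|I|}\}\big).
\end{equation}

\paragraph{Adding the scales.} Let $j$ be the least index with $a_j^{2-2\gamma}\ge|I|^\gamma$. It exists because $a_J\ge T$, and it satisfies $a_j\le a_j^{2-2\gamma}\le4|I|^\gamma$. Put $\Delta=\pi(I)-\lambda^j(I)+a_j\ge0$. By \eqref{eq:P} and \eqref{eq:S},
\begin{align*}
\sum_{l<j}\theta_l\big(S^l(I)-\pi(I)\big)&\le\theta_j\Delta+O(L|I|^\gamma),\\
\theta_j\big(S^j(I)-\pi(I)\big)&\le-\theta_j\Delta+2\theta_jd_j|I|+O(L|I|^\gamma).
\end{align*}
Add these two bounds, and use \eqref{eq:short} for the levels above $j$. Since $\sum_l\theta_l=1$,
\[
\sum_l\theta_lS^l(I)-\pi(I)\le O(L|I|^\gamma)+O(L)\sum_l\theta_l\min\{a_l,\sqrt{|I|}\}+2|I|\sum_{l\ge j}\theta_ld_l.
\]
The terms of the first sum on the right are at most $\min\{a_l^{2\gamma},\sqrt{|I|}\,a_l^{2\gamma-1}\}$. These bounds decay geometrically on both sides of $a_l=\sqrt{|I|}$, so the sum is $O(|I|^\gamma)$.

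For the second sum, note that $\theta_ld_l\le2a_l^{-(1/\beta-2\gamma)}$. Equation \eqref{eq:gamma} can be written as $\gamma(1/\beta-2\gamma)=2(1-\gamma)^2$. Hence
\[
\sum_{l\ge j}\theta_ld_l=O\big(a_j^{-(1/\beta-2\gamma)}\big)=O\Big(|I|^{-\frac{\gamma(1/\beta-2\gamma)}{2-2\gamma}}\Big)=O(|I|^{\gamma-1}).
\]
The mixture $\sum_l\theta_lS^l$ therefore has charge at most $\pi(I)+O(L|I|^\gamma)$ on $I$. Lemma \ref{lem:implement} completes the proof. \qed

\section{Proof of Theorem \ref{thm:blackbox}}\label{app:blackbox}

Let $b=\lfloor\sqrt{T/(200\kappa)}\rfloor\ge1$. The control is $(h,f)\in[0,1]^2$, and the adversary picks $y_t\in\{-1,1\}$. The reward is $g_t=y_th-2f$, and the cost is $(1-g_t)/4$. The state plays no role. We again measure regret in reward.

\paragraph{Two classes.} Form $\lfloor T/b^2\rfloor$ consecutive blocks of $b^2$ rounds. The \emph{window} of a block runs from its first round up to and including the first round at which its signs sum to $\pm3b$. If there is no such round, the window is the whole block. Whether round $t$ is in the window is known before $y_t$ is revealed. On any subinterval of a window, the signs sum to at most $6b$ in absolute value.

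The class $\Pi_0$ has one policy for each block. It plays $(0,0)$ in that block's window, and $(0,1)$ in all other rounds. The class $\Pi_1$ contains only the constant policy $(1,0)$.

\paragraph{One base controller.} Started at round $r$, it plays $(0,0)$ until the signs since $r$ sum to $9b$, and plays $(1,0)$ afterwards. Its action shift is at most $1$, and its regret against $\Pi_1$ is at most $9b$.

Its regret against each policy in $\Pi_0$ is at most zero. Before switching, it never earns less than that policy. By the time it switches, at least $3b$ rounds have fallen outside the policy's window, so it leads by at least $6b$. Afterwards it gains in every round outside the window, and loses at most $6b$ inside it.

\paragraph{The contradiction.} An uninformed meta-algorithm produces the same controller for both classes. On every interval, its expected regret is at most $4F$ against $\Pi_0$, and at most $9\kappa b+4F$ against $\Pi_1$. Suppose that $4F<b/40$.

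Draw the signs independently with mean $\eps=1/(5b)$. Fix a block, and let $Z\in[0,b^2]$ be the sum of $h_t$ over its window. Let $\E_-$ denote expectation when the mean on this block is changed to $-\eps$. For each fixed instance the window is a fixed interval, so the guarantee against $\Pi_0$ gives $\eps\E_-[Z]\le4F$. Thus $\E_-[Z]\le b^2/8$.

The relative entropy between the two distributions is $b^2\eps\log\frac{1+\eps}{1-\eps}\le3/25$. By Pinsker's inequality, their total variation distance is at most $1/4$. Hence $\E[Z]\le3b^2/8$.

If the window ends before the block does, some centered partial sum of the block has absolute value at least $2b$. By Kolmogorov's inequality, this has probability at most $1/4$. The expected sum of $h_t$ over the whole block is therefore at most $5b^2/8$.

It follows that each block adds at least $3\eps b^2/8=3b/40$ to the expected regret against $\Pi_1$. There are at least $199\kappa$ blocks, so the total is at least $14\kappa b$. This exceeds $9\kappa b+4F$, a contradiction. Hence $F\ge b/160$. \qed

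\end{document}
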